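\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}

\title{Poisson Operator Inference: Identifiability without the Jacobi Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

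\begin{abstract}
Inferring a state-dependent Poisson matrix from data appears to be a nonconvex problem because of the Jacobi identity. It is shown that this identity can be replaced by the linear requirement that the matrix be invariant under the observed flow. For every analytic Poisson structure and almost every polynomial Hamiltonian of a given degree $d\geq2$, the dynamics, the Hamiltonian and the symplectic leaves then determine the structure uniquely, apart from one explicit case in which uniqueness is false. Among Lie-Poisson structures, only those of two-step nilpotent algebras are exceptional. For every semisimple Lie algebra of dimension $N>3$ and a generic quadratic energy, neither the energy nor the leaves need to be known. In this case $O(N^2)$ snapshots of one generic trajectory determine the structure constants and the energy, up to scaling and Casimirs, through four linear solves. The proofs also show that almost every quadratic Hamiltonian has no additional rational first integral on any given coadjoint orbit along which the Poisson matrix is nonconstant.
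\end{abstract}

\maketitle

\section{Introduction}

Surrogate models of conservative systems are increasingly built from data alone. Their behavior over long times depends on structure which a plain fit of the vector field does not supply. For a Hamiltonian system $\dot x=L(x)\nabla H(x)$, this structure consists of the energy $H$ and the Poisson matrix $L$. The matrix fixes the Casimir invariants, relates symmetries to conservation laws, and is needed to build a Poisson integrator. It also determines how the system responds when its energy is changed, which the observed vector field does not describe directly.

In rigid body, spin and fluid dynamics, $L$ depends on the state, and learning it raises two difficulties. The first is computational. The Jacobi identity imposes quadratic constraints on the unknown coefficients, of order $N^4$ in number even when $L$ is linear in $x\in\R^N$. The second is that the data record only the product $L\nabla H$, that is, the action of $L(x)$ on one vector at each state. It is not evident that they determine $L$ at all. The present work shows that both difficulties disappear for almost every Hamiltonian. The relevant literature is summarized first.\\

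\noindent{\bf Hamiltonian operator inference.} Operator inference (OpInf) fits polynomial models to snapshots by linear least squares \cite{PW}. A version for canonical Hamiltonian systems was introduced in \cite{SWK}. Gruber and Tezaur \cite{GT} extended it to noncanonical systems by inferring a \emph{constant} skew-symmetric matrix from a known conserved quantity. Error estimates and variationally consistent variants appear in \cite{Geng,GT2}. These methods remain linear because a constant matrix satisfies the Jacobi identity automatically. Three directions proposed in \cite{GT} motivate this work: the extension to Lie-Poisson systems, the removal of gray-box information, and the treatment of systems whose conserved quantity is known but whose Hamiltonian structure is not.\\

\noindent{\bf Learning state-dependent brackets.} Neural methods learn Darboux coordinates \cite{Jin} or an exact symplectic form \cite{CMY}, or penalize violations of the Jacobi identity \cite{Sipka}. The closest work is that of Frank and Gottwald \cite{FG}, who infer a Lie-Poisson or affine Poisson matrix together with the Hamiltonian. They alternate between the two unknowns and enforce the Jacobi identity by nonlinear least squares with continuation in a penalty parameter, obtaining accurate results on examples. There appears to be no earlier theorem guaranteeing that a general state-dependent Poisson matrix is determined by the dynamics, or that an efficient algorithm finds it. Recovery of the coefficients of a model from a single experiment is studied in \cite{BHOT}.\\

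\noindent{\bf Tensor invariants and nonintegrability.} It is classical that $L$ solves the linear equation $\Lie_fL=0$, where $f=L\nabla H$. This equation has long been used to search for Hamiltonian structures of particular systems, with the Jacobi identity imposed afterwards \cite{KKV,Kozlov,Tsig,Tsig2}. It has many solutions for integrable systems \cite{Bog}, and it can have unexpected ones for nonintegrable systems \cite{Tsig}. Since every additional first integral yields an additional solution, a uniqueness theorem must contain a nonintegrability theorem. The available results do not suffice here. Those in the tradition of \cite{MM} perturb $H$ in an infinite-dimensional space, while differential Galois methods \cite{MR} are applied to particular systems (see \cite{Christov} for a recent example).

The strategy below is to degenerate every Poisson structure to one model system. It is related to the specialization theorem of Casale and Davy \cite{CD} and to the use of the Airy equation by Casale and Weil \cite{CW}, both developed for Painlev\'e equations. The model is built on the Kloosterman equation, whose differential Galois group was found by Katz \cite{Katz}.\\

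\noindent{\bf Contributions of this manuscript.} The following results are established.
\begin{itemize}
\item A complete description of the symplectic leaves on which the invariance equation determines $L$ for almost every polynomial Hamiltonian (Theorem~\ref{thm:main}). This gives an exact gray-box method consisting of two linear least-squares problems.
\item Black-box recovery of both $L$ and $H$ by linear algebra for a broad class of Lie algebras (Theorem~\ref{thm:black}).
\item For all semisimple Lie algebras of dimension greater than three, recovery from a single trajectory at polynomial cost (Theorem~\ref{thm:single}), with Lipschitz dependence on the data.
\end{itemize}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:method} presents the methods and states their guarantees, which are proved in Section~\ref{sec:analysis}. Examples are given in Section~\ref{sec:examples}, and limitations are discussed in Section~\ref{sec:concl}.

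\section{Preliminaries}\label{sec:pre}

\subsection{Poisson Systems}
Let $\Omega\subset\R^N$ be open and connected. Let $L$ be a real-analytic, skew-symmetric matrix field on $\Omega$ whose bracket $\{F,G\}=\nabla F^\intercal L\nabla G$ satisfies the Jacobi identity. The system of interest is
\begin{equation}\label{eq:system}
\dot x=f(x):=L(x)\nabla H(x).
\end{equation}
Vector fields act on functions by differentiation, so that $X_G:=L\nabla G$ satisfies $X_G(F)=\{F,G\}$. A function $F$ is a \emph{first integral} if $f(F)=0$, and a \emph{Casimir} if $X_F=0$. The domain is partitioned into connected \emph{leaves} $\cO$ with $T_x\cO=\operatorname{im}L(x)$. On each leaf, $L$ is the inverse of a symplectic form $\omega$. If $L$ is linear in $x$, its coefficients are the structure constants of a Lie algebra $\fg$. The system is then called \emph{Lie-Poisson}, and its leaves are the coadjoint orbits.

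Skew-symmetric matrix fields are identified with bivector fields through $u\wedge v=uv^\intercal-vu^\intercal$, and $\iota$ denotes contraction. If $f'$ is the Jacobian of $f$, the Lie derivative of such a field is
\[
\Lie_fM=(f\cdot\nabla)M-f'M-Mf'^{\intercal}.
\]
A tensor annihilated by $\Lie_f$ is called \emph{invariant}. The Jacobi identity states that $\Lie_{X_G}L=0$ for all $G$. In particular, $L$ is invariant.

\subsection{Previous Noncanonical Operator Inference}\label{subsec:previous}
Given $H$, snapshots $x_j$ and derivatives $\dot x_j$, the method of \cite{GT} minimizes $\sum_j|\dot x_j-M\nabla H(x_j)|^2$ over constant skew-symmetric $M$, after projection onto a reduced basis. Its direct extension to state-dependent matrices is singular. Indeed, let $H$ be a nondegenerate quadratic form and write a linear field as $M_{ij}=\sum_kT_{ijk}\partial_kH$. Then $M\nabla H=0$ exactly when $T$ is totally antisymmetric. No amount of data removes these $\binom N3$ free parameters.

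\subsection{Dictionaries and Genericity}
Fix a countable \emph{dictionary} of analytic functions on $\Omega$ which contains the coordinates and the entries of $L$ and is closed under partial derivatives. It may include, for example, any countable family of trigonometric functions or analytic random features. A function or tangent multivector field on a leaf is \emph{admissible} if its components are quotients of polynomials in the dictionary elements. Poles are allowed. All rational fields are admissible.

Let $\cP_d$ be the space of polynomials of degree at most $d$, and $\cQ$ the space of quadratic forms. A property holds for \emph{generic} $H$ in a finite-dimensional space if it holds outside a proper algebraic subset. It holds for \emph{almost every} $H$ if it holds outside a countable union of such subsets, which has Lebesgue measure zero. Note that if a matrix depending polynomially on $H$ has rank at least $m$ for one complex $H$, then the same is true for generic real $H$.

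\section{Poisson Operator Inference}\label{sec:method}

The proposal is to learn $f$ first and then to solve
\begin{equation}\label{eq:linear}
M\nabla H=f,\qquad \Lie_fM=0
\end{equation}
for a skew-symmetric field $M$. Both equations are linear in $M$, and the Jacobi identity is not imposed. The central result says when this loses no information. Call a leaf $\cO$ \emph{straight} if, for every linear function $a$, every solution of $\dot x=X_a(x)$ in $\cO$ satisfies $\dot x\wedge\ddot x=0$, so that it moves along a straight line.

\begin{theorem}\label{thm:main}
Let $\cO$ be a leaf of positive dimension and let $d\geq2$. Call $\cO$ exceptional if $d=2$, $\dim\cO\geq4$ and $\cO$ is straight.
\begin{enumerate}
\item[(a)] If $\cO$ is not exceptional, then for almost every $H\in\cP_d$ the only admissible bivector field on $\cO$ which solves \eqref{eq:linear} is $M=L$.
\item[(b)] If $\cO$ is exceptional, then for generic $H\in\cP_2$ there is a line of admissible solutions, all of which satisfy the Jacobi identity.
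\item[(c)] If the entries of $L$ are affine functions, then a leaf of dimension at least four is straight if and only if $L$ is constant on it.
\end{enumerate}
\end{theorem}

Thus the Jacobi identity is redundant in case (a), and imposing it does not restore uniqueness in case (b). A Lie-Poisson matrix is constant on an orbit exactly when the elements of $[\fg,[\fg,\fg]]$ vanish there. Hence the exceptional orbits lie in a proper linear subspace unless $\fg$ is two-step nilpotent, meaning that $[\fg,[\fg,\fg]]=0$.

\subsection{Gray-Box Inference}
Suppose that $H$ is known, together with analytic Casimirs $C_1,\dots,C_k$ whose gradients span $\ker L$ at some point of maximal rank. Choose any finite-dimensional space $\cM\ni L$ of analytic skew-symmetric fields satisfying $M\nabla C_i=0$ for all $i$. Below, $\|\cdot\|$ denotes a Euclidean norm on the relevant finite-dimensional space of functions.

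\begin{algorithm}[htb]
\caption{Gray-Box Poisson Operator Inference}\label{alg:gray}
\begin{algorithmic}[1]
\Require Snapshots $x_j$ and derivatives $\dot x_j$ for $1\leq j\leq n_s$; Hamiltonian $H$; search space $\cM$.
\Ensure Matrix field $\tilde L\in\cM$.
\State Find $\tilde f\in\{M\nabla H:M\in\cM\}$ minimizing $\sum_j|\dot x_j-\tilde f(x_j)|^2$.
\State Find $\tilde L\in\cM$ minimizing $\|\tilde L\nabla H-\tilde f\|^2+\|\Lie_{\tilde f}\tilde L\|^2$.
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:gray}
Suppose that some leaf of maximal dimension is not exceptional. For generic $H\in\cP_d$ and Lebesgue almost every choice of $n_s\geq\dim\cM$ states, both problems in Algorithm~\ref{alg:gray} have full column rank, and exact data give $\tilde L=L$.
\end{corollary}

\subsection{Black-Box Inference}
For Lie-Poisson systems with quadratic energy, the conserved quantities can be learned as well. The replacement $(L,H)\mapsto(cL,\,H/c+C)$, with $c\neq0$ constant and $C$ a Casimir, does not change $f$. Recovery is therefore understood up to this freedom.

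\begin{theorem}\label{thm:black}
Let $\fg$ be a Lie algebra which is not two-step nilpotent. Suppose that the gradients of its polynomial Casimirs of degree at most $m$, where $m\geq2$, span $\ker L$ at generic points. Suppose also that $\{x\in\C^N:\operatorname{rank}L(x)\leq2\}$ has codimension at least three. Then, for almost every $H\in\cP_2$, the constant multiples of $L$ are exactly the linear skew-symmetric fields $M$ such that
\begin{equation}\label{eq:black}
\Lie_fM=0,\qquad f\wedge M\nabla F=0\quad\text{for all first integrals }F\in\cP_m.
\end{equation}
\end{theorem}

Once $f$ is known, its first integrals in $\cP_m$ are found by a linear solve. Then $L$ is found from \eqref{eq:black}, and $H$ from $L\nabla H=f$. For semisimple algebras, the second condition in \eqref{eq:black} turns out to be automatic, and one trajectory suffices. This leads to Algorithm~\ref{alg:black}, each step of which has $O(N^3)$ unknowns.

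\begin{algorithm}[htb]
\caption{Black-Box Lie-Poisson Operator Inference}\label{alg:black}
\begin{algorithmic}[1]
\Require Snapshots $x_j=x(j\Delta t)$ and derivatives $\dot x_j$ for $1\leq j\leq n_s$, from one trajectory.
\Ensure Linear matrix field $\tilde L$ and quadratic form $\tilde H$.
\State Compute an orthonormal basis $\{Q_i\}$ of the quadratic forms which are constant on the snapshots.
\State Find the homogeneous quadratic field $\tilde f$ minimizing $\sum_j|\dot x_j-\tilde f(x_j)|^2+\sum_i\|\nabla Q_i\cdot\tilde f\|^2$.
\State Find a linear skew-symmetric field $\tilde L$ of unit norm with $\Lie_{\tilde f}\tilde L=0$.
\State Find the least-norm solution $\tilde H\in\cQ$ of $\tilde L\nabla\tilde H=\tilde f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Let $\fg$ be a real semisimple Lie algebra of dimension $N>3$, written in any basis. For generic $(H,x(0))\in\cQ\times\R^N$, the following hold.
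\begin{enumerate}
\item[(a)] Let $L'$ be any Lie-Poisson matrix on $\R^N$ and $H'$ any nondegenerate quadratic form. If an arc of the trajectory $x(t)$ also solves $\dot x=L'\nabla H'$, then $L'=cL$ and $H'=H/c+C$ for a constant $c\neq0$ and a Casimir $C$.
\item[(b)] Let $n_s>N(N+1)/2$. For all $\Delta t$ outside a discrete set, including all sufficiently small $\Delta t>0$, Algorithm~\ref{alg:black} applied to exact data returns a pair of this form.
\end{enumerate}
\end{theorem}

In practice, null spaces and least-squares solutions are computed after discarding singular values below a threshold. Fix a positive threshold smaller than every nonzero singular value that occurs with exact data.

\begin{corollary}\label{cor:noise}
In the setting of Corollary~\ref{cor:gray} or Theorem~\ref{thm:single}(b), let the snapshots and derivatives have errors at most $\eta$. For small $\eta$, the outputs have errors $O(\eta)$, up to the choice of sign in Algorithm~\ref{alg:black}. The implied constant depends on the system and the sampled states.
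\end{corollary}

\begin{proof}
Each step forms a spectral projection or a truncated pseudoinverse of a matrix which depends smoothly on the data and on the preceding steps. These operations are smooth near any matrix with no singular value equal to the threshold.
\end{proof}

\begin{remark}
Semisimple Lie algebras are rigid: every sufficiently close Lie bracket is isomorphic to the given one \cite{NR}. For small noise, any Lie bracket nearest to the output of Algorithm~\ref{alg:black} therefore has exactly the isomorphism type of $\fg$.
\end{remark}

\section{Analysis}\label{sec:analysis}

The uniqueness statements all follow from one rigidity theorem. Let $\cO$ be a leaf of dimension $2r\geq4$, and let $\cH$ be a finite-dimensional space of polynomials.

\begin{assumption}\label{asmp:rich}
One of the following holds.
\begin{enumerate}
\item[(A1)] The space $\cH$ contains $\cP_3$.
\item[(A2)] There are a point $x_0\in\cO$ and a linear space $V$ of affine functions vanishing at $x_0$, whose differentials span $T^*_{x_0}\cO$, such that $\cH$ contains all products of two elements of $V$. Moreover, some $a,b\in V$ satisfy
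\[
\{a,b\}(x_0)=0,\qquad\{\{a,b\},a\}(x_0)\neq0.
\]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:rigid}
Under Assumption~\ref{asmp:rich}, the following hold on $\cO$ for almost every $H\in\cH$.
\begin{enumerate}
\item[(i)] Every admissible invariant bivector field $M$ with $M\nabla H=0$ vanishes.
\item[(ii)] Every admissible invariant trivector field $\Theta$ with $f\wedge\Theta=0$ and $\iota_{dH}\Theta=0$ equals $g\,f\wedge L$ for an admissible first integral $g$.
\item[(iii)] Every admissible first integral $F$ satisfies $dF\wedge dH=0$.
\end{enumerate}
\end{theorem}

The proof works with complex Hamiltonians and holomorphic germs, so the theorem also holds for holomorphic Poisson structures. The conclusions are first obtained for a model system. It is then shown that the model is a scaling limit of the systems with $H\in\cH$.

\subsection{A Model System}
Put $n=2r-2$. On $\C^{2r}$, with coordinates $(q,p,z_0,\dots,z_{n-1})$, define $L_0$ by
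\begin{equation}\label{eq:model}
\{q,p\}=1,\qquad\{z_i,z_{n-1-i}\}=(-1)^i,\qquad\{z_{n-1},p\}=z_0,
\end{equation}
with all other pairs of coordinates commuting. This is a nondegenerate Poisson structure, since it becomes constant when $p$ is replaced by $\tilde p=p+z_0^2/2$. The model Hamiltonians are
\[
h_\varepsilon=(q+\varepsilon\ell)\,p+K,\qquad K=\frac12\sum_{j=1}^{n-1}(-1)^{j+1}z_jz_{n-j},
\]
where $\ell$ is one of the coordinates $z_i$, chosen in Lemma~\ref{lem:inexact}. Notice that $h_\varepsilon$ is a quadratic form in $(q,p,z)$ and a cubic polynomial in $(q,\tilde p,z)$.

Use $E=h_0$ as a coordinate in place of $p=(E-K)/q$. In the coordinates $(q,E,z)$, the Hamiltonian vector field of $h_0$ is
\[
D=q\partial_q+A+qB,\qquad A=\sum_{i=0}^{n-2}z_{i+1}\partial_{z_i},\qquad B=z_0\partial_{z_{n-1}},
\]
and $L_0=D\wedge\partial_E+L_z$, where $L_z$ is the constant bracket of the $z_i$. The fields $A$ and $B$ are generated through $L_z$ by $K$ and $-z_0^2/2$, so they belong to the symplectic Lie algebra $\mathfrak{sp}_n$ of $\C^n$. Along trajectories, $z_0$ solves the Kloosterman equation $(q\partial_q)^nz_0=qz_0$.

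Let $\Bbbk=\C(E)$ and $\mathcal R=\Bbbk[q,q^{-1},z]$. A \emph{$z$-tensor} is a function, or a multivector field involving only the directions $\partial_{z_i}$. Linear vector fields in $z$, as well as $D$, act on $z$-tensors by Lie differentiation. The next lemma reflects the fact that the Kloosterman equation has differential Galois group $\mathrm{Sp}_n$ \cite{Katz}. A direct proof is given, using the principal grading as in \cite{FrG}.

\begin{lemma}\label{lem:kloos}
Let $\phi$ be a $z$-tensor with rational coefficients.
\begin{enumerate}
\item[(a)] If $D\phi$ has coefficients in $\mathcal R$, then so does $\phi$.
\item[(b)] If $D\phi=0$, then $\phi$ is polynomial in $z$, independent of $q$, and annihilated by $\mathfrak{sp}_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\sum_i(i-\frac{n-1}{2})z_i\partial_{z_i}$, and define the \emph{grade} as the eigenvalue of $nq\partial_q+\rho$. Since $[\rho,A]=A$ and $[\rho,B]=(1-n)B$, the operator $\Lambda=A+qB$ raises the grade by one. The operator $q\partial_q$ preserves it.

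First, (b) is proved for $\phi\neq0$ with coefficients in $\mathcal R$. It may be assumed that $\phi$ is homogeneous in $z$, so that $\phi=\sum_jq^j\phi_j$ with all $\phi_j$ in one finite-dimensional tensor representation of $\mathfrak{gl}_n$. Let $\psi\neq0$ be the component of $\phi$ of highest grade $\nu$, and let $\psi'$ be its component of grade $\nu-1$. The two highest components of $D\phi=0$ give
\begin{equation}\label{eq:top}
\Lambda\psi=0,\qquad(\nu-\rho)\psi+n\Lambda\psi'=0.
\end{equation}
Set $q=1$. This does not annihilate $\psi$, because the coefficients of different powers of $q$ in $\psi$ have different $\rho$-weights. On linear functions, $\Lambda_1=A+B$ is the cyclic shift of the $z_i$. It is therefore semisimple, and its centralizer in $\mathfrak{gl}_n$ is spanned by its powers. These are trace-orthogonal to $\rho$, so $\rho=[\Lambda_1,\sigma]$ for some $\sigma\in\mathfrak{gl}_n$. Now \eqref{eq:top} gives
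\[
\nu\psi=\Lambda_1(\sigma\psi-n\psi')\in\ker\Lambda_1\cap\operatorname{im}\Lambda_1=0.
\]
Hence $\nu=0$, and all grades occurring in $\phi$ are nonpositive.

On the other hand, $D\phi=0$ is the recursion $(j+A)\phi_j=-B\phi_{j-1}$. As $A$ is nilpotent, the lowest power of $q$ in $\phi$ is $q^0$, and $A\phi_0=0$. The elements $A$ and $2\rho$ belong to an $\mathfrak{sl}_2$-triple, so $\ker A$ has only nonnegative $\rho$-weights. For $j\geq1$, the operator $(j+A)^{-1}$ is a polynomial in $A$ and does not lower grades. By induction, all grades in $q^j\phi_j$ are at least $j$. It follows that $\phi=\phi_0$ and $A\phi=B\phi=0$.

Next, $A$ and $B$ generate $\mathfrak{sp}_n$. Identify this algebra with the quadratic forms in $z$. The subalgebra generated contains $u_s^2$ for every $s$, where $u_s=e^{sA}z_0=\sum_is^iz_i/i!$. Since $\{u_s,u_t\}=(t-s)^{n-1}/(n-1)!$, it contains all products $u_su_t$. These span the quadratic forms, which proves (b) for coefficients in $\mathcal R$.

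For (a), suppose that $\phi$ has a pole along an irreducible $F\in\Bbbk[q,z]$ which is not a multiple of $q$. Applying $D$ increases the order of this pole unless $DF=cF$ for a polynomial $c$. The operator $D$ preserves degrees in $z$, so $c\in\Bbbk[q]$. It raises the grade by at most one while $q$ has grade $n\geq2$, so $c\in\Bbbk$. Setting $q=0$ shows that $c$ is an eigenvalue of $A$, and hence $c=0$. By the case already treated, $F$ is an $\mathfrak{sp}_n$-invariant polynomial in $z$. It therefore lies in $\Bbbk$, a contradiction. This proves (a), and the general case of (b) follows.
\end{proof}

The homogeneous polynomials of each degree on $\C^n$ form an irreducible representation of $\mathfrak{sp}_n$. Only degree one is isomorphic to $\C^n$, and only degree zero occurs in $\Lambda^2\C^n$. Thus Lemma~\ref{lem:kloos} shows that the rational $z$-vector fields and $z$-bivector fields annihilated by $D$ are, respectively,
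\begin{equation}\label{eq:invariants}
\Bbbk\,Y\quad\text{and}\quad\Bbbk\,L_z,\qquad\text{where }Y=\sum_iz_i\partial_{z_i}.
\end{equation}
Call a tensor \emph{exact} if it is $\Lie_D$ of a rational tensor.

\begin{lemma}\label{lem:inexact}
There is a coordinate $\ell=z_i$ such that neither $G_1=q^{-1}\ell$ nor $G_3=q^{-1}K\ell$ is exact.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kloos}(a), it suffices to exclude primitives $\phi=\sum_jq^j\phi_j\in\mathcal R$ which are homogeneous in $z$. Substitute $z_i=(q\partial_q)^iu$, where $u=\sum_{j\geq0}q^j/(j!)^n$ solves the Kloosterman equation. This turns $D\phi$ into $q\partial_q$ of a Laurent series, which has no constant term. Since $q^{-1}z_i$ has constant term $1$, the function $G_1$ is not exact for any $i$.

Suppose $n\geq4$. Since $DK=qz_0z_1$,
\[
D(q^{-1}Kz_1)=q^{-1}Kz_2-q^{-1}Kz_1+z_0z_1^2.
\]
So one of $\ell=z_1,z_2$ works, provided $z_0z_1^2$ is not exact. If $D\phi=z_0z_1^2$, then $\phi$ has no negative powers of $q$, because $j+A$ is invertible for $j<0$. Hence $A\phi_0=z_0z_1^2$. This is impossible: $A$ raises the sum of the indices of a monomial by one, the only cubic monomial with index sum one is $z_0^2z_1$, and $A(z_0^2z_1)=2z_0z_1^2+z_0^2z_2$.

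Suppose $n=2$, and take $\ell=z_1$, so that $2G_3=q^{-1}z_1^3$. If $D\phi=q^{-1}z_1^3$, then the lowest term of $\phi$ in $q$ is $-q^{-1}z_1^3$. The highest grade in $\phi$ is therefore at least that of $G_3$. On cubic forms $\Lambda_1$ has eigenvalues $\pm1,\pm3$, so $\Lambda$ is injective. Thus $D\phi$ has a nonzero component of grade higher than that of $G_3$, a contradiction.
\end{proof}

Consider now the following two systems, for a bivector field $M$ and a trivector field $\Theta$:
\begin{align}
&\Lie_fM=0,\quad M\nabla H=0;\label{eq:I}\\
&\Lie_f\Theta=0,\quad f\wedge\Theta=0,\quad\iota_{dH}\Theta=0,\quad\iota_\omega\Theta=0.\label{eq:II}
\end{align}
Where $f\neq0$, the middle two conditions in \eqref{eq:II} say that $\Theta=f\wedge\Theta'$ with $\Theta'\in\Lambda^2\ker dH$. Since $\omega(f,\cdot)$ vanishes on $\ker dH$, it follows that
\begin{equation}\label{eq:trace}
\iota_\omega\Theta=\omega(\Theta')\,f,\qquad\text{and in particular}\qquad\iota_\omega(f\wedge L)=\pm(r-1)f.
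\end{equation}

\begin{proposition}\label{prop:model}
For $(L_0,h_0)$, system \eqref{eq:II} has no nonzero rational solution. For every $m$, there is an $\varepsilon\in\C$ such that, for $(L_0,h_\varepsilon)$, system \eqref{eq:I} has no nonzero rational solution with numerator and denominator of degree at most $m$.
\end{proposition}

\begin{proof}
Decompose tensors in the frame $(D,\partial_E,\partial_z)$. The operator $\Lie_D$ annihilates $D$ and $\partial_E$ and preserves $z$-tensors, so it respects this decomposition. A solution of \eqref{eq:II} for $h_0$ is the wedge product of $D$ with an invariant $z$-bivector field. By \eqref{eq:invariants} it is a multiple of $D\wedge L_z=D\wedge L_0$, and by \eqref{eq:trace} it vanishes.

The second claim is proved by a first-order obstruction of Poincar\'e type. Suppose that it fails for some $m$. The triples consisting of $\varepsilon$ and the projective classes of the numerator and denominator of a solution form an algebraic set which maps onto $\C$. This set has a point over the algebraic closure of $\C(\varepsilon)$. Hence \eqref{eq:I} has a Puiseux series solution $M=\sum_{\alpha\geq0}\varepsilon^\alpha M_\alpha$, with rational $M_\alpha$ and $M_0\neq0$.

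At order $\varepsilon^0$, equation \eqref{eq:invariants} gives $a,b\in\Bbbk$ such that
\[
M_0=aL_z+b\,D\wedge Y=aL_0+D\wedge Z,\qquad Z=bY-a\partial_E.
\]
Write $h_\varepsilon=E+\varepsilon G$, so that $G=p\ell=EG_1-G_3$. At order $\varepsilon^1$, the invariance equation reads $\Lie_DM_1+\Lie_{X_G}M_0=0$. Since $X_G(E)=-DG$ and $[D,Z]=0$,
\[
\Lie_{X_G}M_0=-\Lie_D\big(a'GL_0+X_G\wedge Z\big)-D\wedge[Z,X_G],
\]
where primes denote $d/dE$. Thus $D\wedge[Z,X_G]$ is exact, and so is the $z$-component of $[Z,X_G]$.

Write $X^z_F=L_z\nabla F$. Then $X_G=G_1D-(DG)\partial_E+X^z_G$, and $[Y,X^z_F]=(j-2)X^z_F$ if $F$ has degree $j$ in $z$. The $z$-component of $[Z,X_G]$ is therefore
\[
\Lie_D(b'GY)-(a+bE)X^z_{G_1}-bX^z_{G_3}.
\]
Pair this with $Y$ using the symplectic form of $\C^n$. This operation commutes with $D$, and it sends $X^z_F$ to $Y(F)$ up to a fixed sign. It follows that $(a+bE)G_1+3bG_3$ is exact. By Lemma~\ref{lem:kloos}(a) its primitive lies in $\mathcal R$, so its linear and cubic parts in $z$ are separately exact. Lemma~\ref{lem:inexact} now gives $b=0$ and $a=0$, contradicting $M_0\neq0$.
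\end{proof}

\subsection{Transfer from the Model}

\begin{lemma}\label{lem:scale}
Under Assumption~\ref{asmp:rich}, there are affine functions $\xi_1,\dots,\xi_{2r}$ forming local coordinates centered at a point $x_0\in\cO$, dilations $\delta_s(\xi)=(s^{w_i}\xi_i)$ with positive integer weights, and an integer $w$ with the following properties. As $s\to0$, the fields $s^w\delta_s^*L$ converge to $L_0$ locally uniformly on $\C^{2r}$. Moreover, $h_\varepsilon\circ\delta_s^{-1}$ lies in the complexification $\cH_\C$ for all $\varepsilon$ and all $s>0$.
\end{lemma}

\begin{proof}
The entries of $s^w\delta_s^*L$ are $s^{w-w_i-w_j}\{\xi_i,\xi_j\}\circ\delta_s$. Under (A1), take any $x_0$ and affine coordinates $(q,\tilde p,z)$ whose brackets at $x_0$ are those of the model. The choice $w_i=1$, $w=2$ has the required properties.

Under (A2), it may be assumed that $da$ and $db$ are independent on $T_{x_0}\cO$. Indeed, within the space $\{b\in V:\{a,b\}(x_0)=0\}$, this condition and the inequality in (A2) each exclude only a proper subspace. Put $z_{n-1}=a$, $p=\mu(b-ca)$ and $\psi=\{z_{n-1},p\}=\mu\{a,b\}$. The constants $\mu\neq0$ and $c$ can be chosen so that
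\[
\{\psi,z_{n-1}\}(x_0)=1,\qquad\{\psi,p\}(x_0)=0.
\]
Since $\psi(x_0)=0$, the pair $z_{n-1},p$ extends to coordinates $(q,p,z)$ in $V$ whose brackets at $x_0$ equal those of \eqref{eq:model} at the origin. The last display then says that $\partial_{z_0}\psi=1$ and $\partial_q\psi=0$ at $x_0$.

Give $q$ and $z_0$ weight $2$, give $p$ and $z_{n-1}$ weight $4$, give the remaining coordinates weight $3$, and put $w=6$. Nonzero constant terms of brackets occur only for pairs with $w_i+w_j=6$, so they are unchanged by the scaling. Every nonconstant monomial has weight at least $2$, while $w_i+w_j-6\leq1$ for every pair except $(z_{n-1},p)$. For that pair, the limit is the part of $\psi$ of weight $2$, which is $z_0$. Finally, $h_\varepsilon\circ\delta_s^{-1}$ is a quadratic form in elements of $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Work with germs at $x_0$ in the coordinates of Lemma~\ref{lem:scale}, and consider either of the systems \eqref{eq:I} and \eqref{eq:II}. Let $\mathcal F_m$ be the complex span of the products of at most $m$ of the first $m$ dictionary elements, restricted to $\cO$. Let $\mathcal T_m$ be the space of tensors of the relevant type with components in $\mathcal F_m$. Every admissible tensor equals $S/F$ with $S\in\mathcal T_m$ and $F\in\mathcal F_m$ for some $m$, and its invariance is expressed by $F\Lie_fS=f(F)S$. The nonzero solutions thus define a closed algebraic subset of
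\[
\cH_\C\times\mathbb P(\mathcal T_m)\times\mathbb P(\mathcal F_m).
\]
Its projection $\mathcal B_m\subset\cH_\C$ is algebraic, because projective spaces are complete. It will be shown that $\mathcal B_m\neq\cH_\C$.

Suppose otherwise. By Gaussian elimination, $\mathcal T_m$ has a basis $S_i$ whose lowest-weight Taylor components $S_i^0$ are linearly independent. These components are polynomial tensors, and $s^{-\nu_i}\delta_s^*S_i\to S_i^0$ locally uniformly, where $\nu_i$ is the weight of $S_i^0$. Fix $\varepsilon$, and let $S_s/F_s$ be a nonzero solution for $H=h_\varepsilon\circ\delta_s^{-1}$. After multiplication by a scalar,
\[
\delta_s^*S_s=\sum_ic_i(s)\,s^{-\nu_i}\delta_s^*S_i,\qquad\sum_i|c_i(s)|^2=1.
\]
Along a sequence $s\to0$, this converges to a nonzero element of the span of the $S_i^0$. The denominators are treated in the same way.

Both systems are unchanged when $L$ is multiplied by a constant, so $\delta_s^*(S_s/F_s)$ solves the system for $(s^w\delta_s^*L,h_\varepsilon)$. Locally uniform convergence of holomorphic functions implies convergence of their derivatives. The limit is therefore a nonzero rational solution for $(L_0,h_\varepsilon)$, whose degrees are bounded independently of $\varepsilon$. This contradicts Proposition~\ref{prop:model}.

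Hence, for almost every $H$, neither system has a nonzero admissible solution. This is (i). For (ii), equation \eqref{eq:trace} gives an admissible first integral $g$ such that $\Theta-g\,f\wedge L$ solves \eqref{eq:II}. For (iii), notice that $X_F\wedge f$ solves \eqref{eq:I}.
\end{proof}

\subsection{Gray-Box Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\dim\cO=2$, every bivector field on $\cO$ is a function multiple of $L$. Then $M\nabla H=f$ implies $M=L$ whenever $H$ is nonconstant on $\cO$.

Let $\dim\cO\geq4$. If $d\geq3$, then (A1) holds. If $d=2$ and $\cO$ is not straight, there are $x_0\in\cO$ and an affine function $a$ whose flow has independent velocity and acceleration at $x_0$. Choose an affine function $b$ whose differential annihilates the velocity but not the acceleration. Then $\{b,a\}(x_0)=0\neq\{\{b,a\},a\}(x_0)$. After constants are subtracted from $a$ and $b$, (A2) holds with $V$ the space of all affine functions vanishing at $x_0$. In both cases, Theorem~\ref{thm:rigid}(i) applied to $M-L$ proves (a). Parts (b) and (c) are proved in Appendix~A.
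\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gray}]
There is a nonempty open set on which the $\nabla C_i$ span $\ker L$ and which meets no exceptional leaf. Choose countably many leaves whose union is dense in it. All elements of $\cM$ are tangent to these leaves, and their entries may be included in the dictionary. For almost every $H$, Theorem~\ref{thm:main} shows that any $M\in\cM$ solving \eqref{eq:I} vanishes on these leaves, and hence on $\Omega$ by analyticity. So Step 2 has full column rank when $\tilde f=f$, and this rank condition holds for generic $H$. Step 1 has full column rank because a space of analytic fields of dimension at most $n_s$ is determined by its values at almost any $n_s$ points.
\end{proof}

\subsection{Black-Box Identifiability}

\begin{proof}[Proof of Theorem~\ref{thm:black}]
The generic orbits have dimension at least four, and by Theorem~\ref{thm:main}(c) they are not straight. Thus $\cH=\cP_2$ satisfies (A2) on the orbits through an open set. \emph{The argument below applies equally to $\cH=\cQ$ whenever $\cQ$ has this property.} Choose countably many of these orbits with Zariski dense union, and take $H$ satisfying the conclusions of Theorem~\ref{thm:rigid} on all of them. By part (iii) of that theorem, $L$ solves \eqref{eq:black}.

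Let $f_2$ be the homogeneous quadratic part of $f$. If $\operatorname{rank}L(x)\geq4$, each of the equations $f(x)=0$ and $f_2(x)=0$ imposes at least four independent linear conditions on $H$. A dimension count and the hypothesis on the rank then show that, for generic $H$, the complex zero sets of $f_2$ and of $f\wedge L$ have codimension at least three.

Let $M$ solve \eqref{eq:black}. The trivector field $f\wedge M$ is invariant and is annihilated by $dH$ and by the differentials of the Casimirs in $\cP_m$. It is therefore tangent to the generic orbits. By Theorem~\ref{thm:rigid}(ii) and Zariski density, $f\wedge M=g\,f\wedge L$ with $g$ rational. Since $f\wedge L$ vanishes on no hypersurface, $g$ is a polynomial. Since $f\wedge L$ has degree three, $g$ is constant.

The terms of highest degree now give $f_2\wedge(M-gL)=0$. By the division lemma (B1) of Appendix~B, $M-gL=f_2\wedge Z$ for a polynomial vector field $Z$. The left side is linear and the right side has no terms of degree below two, so $M=gL$.
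\end{proof}

\subsection{Identifiability from One Trajectory}
Complexify the semisimple algebra $\fg$, and identify it with its dual by the Killing form $\langle\cdot,\cdot\rangle$. Since $N>3$, its rank $k$ is at least two, and its regular orbits have dimension at least four. Let $\fh$ be a Cartan subalgebra, and let $C_1,\dots,C_k$ be homogeneous generators of the polynomial Casimirs. The facts (B2)--(B4) used below are stated in Appendix~B.

First, $\cQ$ satisfies (A2) on the orbit of every regular $x_0\in\fh$. Take $V=x_0^\perp$. This contains all root vectors $e_\alpha$, whose differentials span the cotangent space of the orbit. Choose a nonzero $b\in\fh\cap V$ and a root $\alpha$ with $\alpha(b)\neq0$, and put $a=e_\alpha+e_{-\alpha}$. Then $[a,b]$ is orthogonal to $x_0$. However, $[a,[a,b]]=2\alpha(b)[e_\alpha,e_{-\alpha}]$ is not, because $\alpha(x_0)\neq0$.

Fix countably many regular semisimple orbits $\cO_j$ with Zariski dense union. Call a level set $\Sigma=\cO_j\cap\{H=E\}$ \emph{good} if it has the following properties:
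\begin{itemize}
\item $\Sigma$ is connected, and $f$ does not vanish on it;
\item the map $H_2(\Sigma)\to H_2(\cO_j)$ on homology is surjective;
\item every element of $\cQ\oplus\C$ vanishing on $\Sigma$ agrees on $\cO_j$ with a constant multiple of $H-E$.
\end{itemize}
Apply (B2) to the map $x\mapsto[1:xx^\intercal]$ on $\cO_j$. It shows that, for almost every $H\in\cQ$, all but finitely many level sets in each $\cO_j$ are good. Fix such an $H$ for which the conclusions of Theorem~\ref{thm:rigid} also hold on every $\cO_j$. The union of the good level sets is then Zariski dense.

\begin{lemma}\label{lem:auto}
Every invariant polynomial bivector field $M$ satisfies $f\wedge M\nabla F=0$ for every polynomial first integral $F$.
\end{lemma}

\begin{proof}
Let $U$ be the set of regular semisimple points at which $f\neq0$. The map $\Phi=(H,C_1,\dots,C_k)$ is a submersion on $U$. By Theorem~\ref{thm:rigid}(iii) and Zariski density, every rational first integral is locally constant on its fibers. The restriction of $\omega$ to these fibers is a closed, invariant two-form whose kernel is spanned by $f$.

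Assume that $F$ is nonconstant, and put $Z=M\nabla F$. Then $[f,Z]=0$, so the components of $Z(\Phi)$ are first integrals. Hence the local flow $\varphi_t$ of $Z$ preserves the foliation by fibers, and $\beta=\frac{d}{dt}\varphi_t^*\omega|_{t=0}$ is a well-defined algebraic two-form along the fibers. It satisfies $\iota_f\beta=0$ and $\Lie_f\beta=0$.

Let $W=\ker d\Phi/\C f$. The form $\omega$ identifies $\Lambda^2W^*$ with $\Lambda^2W$, and the wedge product with $f$ identifies $\Lambda^2W$ with the trivectors allowed in Theorem~\ref{thm:rigid}(ii). These identifications commute with the flow of $f$ and send $\omega$ to $\pm f\wedge L$. Therefore $\beta=g\omega$ on every $\cO_j$, and hence on $U$, where $g$ is a rational first integral without poles in $U$.

Now compare periods. Let $\Sigma$ be a good level set in the orbit of $\lambda\in\fh$. The functions $g$ and $Z(C_i)$ are constant on $\Sigma$. Let $\sigma$ be a two-cycle in $\Sigma$. Its support lies in a compact path-connected subset of $\Sigma$, so for small $t$ the cycle $\varphi_t\sigma$ lies in a single fiber of $\Phi$. This fiber lies in the orbit of a point $\lambda_t\in\fh$ near $\lambda$. The derivative $\dot\lambda$ at $t=0$ is determined by the constants $Z(C_i)$, so it does not depend on $\sigma$. In the notation of (B4),
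\[
\int_\sigma[\omega_{\dot\lambda}]=\frac{d}{dt}\Big|_{t=0}\int_{\varphi_t\sigma}\omega=\int_\sigma\beta=g\int_\sigma[\omega_\lambda].
\]
The cycles in $\Sigma$ generate the second homology of the orbit, so $\dot\lambda=g\lambda$.

Let $\cE=x\cdot\nabla$ and $Z'=Z-g\cE$. It has just been shown that $Z'(C_i)=0$ on every good level set, so $Z'$ is tangent to the orbits throughout $U$. Since $[\cE,f]=f$, it satisfies $[f,Z']=gf$. Consequently $Z'(H)$ is a first integral, and
\[
f\wedge Z'-Z'(H)\,L
\]
solves \eqref{eq:I}. This field vanishes by Theorem~\ref{thm:rigid}(i) and Zariski density. As $L$ has rank at least four, it follows that $Z'(H)=0$ and $f\wedge Z'=0$. In particular $Z'(F)=0$. Also $Z(F)=0$ by skew-symmetry of $M$, so $g\,\cE(F)=0$. Thus $g=0$ and $f\wedge Z=0$.
\end{proof}

\begin{lemma}\label{lem:quadrics}
For generic $(H,x)$, the space $\cI(H,x)$ of quadratic forms which are constant along the trajectory through $x$ is spanned by $H$ and the quadratic Casimirs.
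\end{lemma}

\begin{proof}
The space $\cI(H,x)$ is defined by the equations $(f^jQ)(x)=0$, $j\geq1$, where $f^j$ is the $j$th iterate of the derivation $f$. These are linear in $Q$ and polynomial in $(H,x)$. The space always contains the stated span, so it suffices to prove equality at one point.

Take the Hamiltonian fixed above. Let $\cO'\subset\cO_1$ be the Zariski open set on which $\dim\cI(H,x)$ is minimal. The map
\[
x\mapsto\{Q-Q(x):Q\in\cI(H,x)\}\subset\cQ\oplus\C
\]
is a morphism from $\cO'$ to a Grassmannian, and it is constant along trajectories (compare \cite{Pereira}). Its affine coordinates are rational first integrals. Let $\Sigma$ be a good level set meeting $\cO'$. Since $\Sigma$ is smooth and connected, so is $\Sigma\cap\cO'$, and Theorem~\ref{thm:rigid}(iii) shows that the map is constant there. So, for $x\in\Sigma\cap\cO'$ and $Q\in\cI(H,x)$, the function $Q-Q(x)$ vanishes on all of $\Sigma$. Hence $Q-cH$ is constant on $\cO_1$ for some $c$, and it is a Casimir by (B3).
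\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
By (B3), the proof of Theorem~\ref{thm:black} applies with $\cH=\cQ$. Together with Lemma~\ref{lem:auto}, it shows that the invariant linear bivector fields are the multiples of $L$. This is a rank condition, so it holds for generic $H$.

Let $\kappa_1,\dots,\kappa_l$ be the Killing forms of the complex simple ideals, which form a basis of the quadratic Casimirs. For generic $H$, the form $H$ is nondegenerate and $\kappa_1,\dots,\kappa_l,H$ is a regular sequence. Take a real pair $(H,x(0))$ which has all these properties and satisfies Lemma~\ref{lem:quadrics}.

Suppose that a homogeneous quadratic field $\tilde f$ agrees with $f$ on an arc of the trajectory and conserves some nondegenerate $Q\in\cI(H,x(0))$. The components of $\tilde f-f$ vanish on the trajectory, so $\tilde f-f=v_0H+\sum_iv_i\kappa_i$ with constant vectors $v_i$. Both fields conserve $Q$, and therefore
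\[
(v_0\cdot\nabla Q)\,H+\sum_i(v_i\cdot\nabla Q)\,\kappa_i=0.
\]
The relations among a regular sequence of quadrics are generated by the Koszul relations, so no nonzero relation has linear coefficients. Since $Q$ is nondegenerate, all $v_i$ vanish, and $\tilde f=f$.

For (a), apply this with $\tilde f=L'\nabla H'$ and $Q=H'$. Then $L'$ is invariant under $f$, so $L'=cL$ with $c\neq0$, and $cH'-H$ is a Casimir.

For (b), consider the analytic functions $t\mapsto R(x(t))$ with $R\in\cQ\oplus\R$. They form a space of dimension $m\leq n_s$, which has a basis $\chi_i(t)=t^{\nu_i}+O(t^{\nu_i+1})$ with distinct exponents $\nu_i$. As a function of $\Delta t$, the determinant of $(\chi_i(j\Delta t))_{i,j\leq m}$ has leading coefficient $\det(j^{\nu_i})$, a nonzero generalized Vandermonde determinant. Its zeros are therefore isolated. Away from them, any $R$ vanishing on the snapshots vanishes on the trajectory. Thus Step 1 returns $\cI(H,x(0))$. The preceding argument with $Q=H$ shows that $f$ is the unique minimizer in Step 2. Step 3 then returns a multiple of $L$, and Step 4 returns a corresponding Hamiltonian.
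\end{proof}

\begin{remark}
Unconstrained quadratic OpInf cannot recover even $f$ from one trajectory of such a system. Some nonzero combination $R$ of $H$ and a quadratic Casimir vanishes on the trajectory, and $f+vR$ fits the data exactly for every vector $v$. The conservation term in Step 2 removes this ambiguity.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Constant Poisson Matrices}
If $L$ is constant, every leaf is straight. Quadratic Hamiltonians then give linear dynamics with the additional first integral $f^\intercal(\nabla^2H)f$, which is the simplest instance of Theorem~\ref{thm:main}(b). For cubic Hamiltonians, the class used for the Korteweg-de Vries and Benjamin-Bona-Mahony models in \cite{GT}, no leaf is exceptional. For a generic member of this class, Algorithm~\ref{alg:gray} returns the constant matrix even when the search space allows state dependence.

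\subsection{Rigid Bodies in Three Dimensions}
The free rigid body is $\dot x=\nabla C\times\nabla H$ with $C=|x|^2/2$. Exchanging the roles of $C$ and $H$ gives a second Lie-Poisson description of the same motion. So the hypothesis $N>3$ in Theorem~\ref{thm:single} is necessary, and the Casimirs cannot in general be omitted from Corollary~\ref{cor:gray}.

The Kirchhoff equations use $\fg=\mathfrak{se}(3)$, with state $x=(\pi,\gamma)\in\R^3\times\R^3$ and Casimirs $|\gamma|^2$ and $\pi\cdot\gamma$. The rank of $L$ is four unless $\gamma=0$, so Theorem~\ref{thm:black} applies with $m=2$. It also applies to homogeneous energies. To check (A2) for $\cQ$, take $\pi,\gamma$ independent and $a=u\cdot\pi$, where $u$ is a unit vector with $u\cdot\pi=0\neq u\cdot\gamma$ at the chosen point. The vector $x$ is not tangent to its orbit, since $|\gamma|^2$ is a Casimir. Along the flow of $a$, the vectors $x$, $\dot x=\pm(u\times\pi,u\times\gamma)$ and $\ddot x=-x+(0,(u\cdot\gamma)u)$ are independent. A linear form $b$ annihilating the first two but not the third completes the verification.

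\subsection{Higher-Dimensional Lie-Poisson Systems}
Theorem~\ref{thm:single} covers $\mathfrak{so}(n)$ for $n\geq4$, systems of two or more coupled classical spins, and the algebras $\mathfrak{su}(n)$, $n\geq3$, which underlie Zeitlin's truncation of planar ideal flow \cite{Zeitlin}. In each case the energy is a generic quadratic form.

For an arbitrary Lie algebra, Theorems~\ref{thm:main}(c) and \ref{thm:rigid}(iii) give a nonintegrability statement. On any coadjoint orbit of dimension at least four along which $L$ is nonconstant, almost every $H\in\cP_2$ has no rational first integral independent of $H$. On orbits of dimension two this is automatic.

\section{Conclusions and Future Work}\label{sec:concl}

It has been shown that a state-dependent Poisson structure is generically determined by the dynamics and its leaves, and that it can be computed without imposing the Jacobi identity. The exceptional leaves have been classified. For semisimple Lie-Poisson systems of dimension greater than three, both the bracket and the energy are recovered from one trajectory at polynomial cost.

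The results concern almost every Hamiltonian, and a particular energy with additional symmetry may admit further invariant structures. Uniqueness within a given search space can still be checked in any instance from the rank of the computed linear system. The constant in Corollary~\ref{cor:noise} has not been estimated and can be large for short trajectories, and no numerical experiments are reported. It remains open whether the second condition in \eqref{eq:black} is redundant beyond the semisimple case. Finally, the theory assumes that the observed variables obey a closed Poisson system. Projected snapshots generally do not, and a treatment of closure errors beyond the small perturbations in Corollary~\ref{cor:noise} is left for future work.

\section{Appendix}

\subsection{Appendix A: Straight Leaves}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $\cO$ be straight, with $\dim\cO=2r\geq4$. It is first shown that $\omega$ becomes constant after a projective change of coordinates. Every tangent vector is the velocity of some flow $\dot x=X_a$ with $a$ linear. The second fundamental form of $\cO$ therefore vanishes, and $\cO$ is open in an affine subspace. Use affine coordinates $\xi$ on this subspace, centered at a point of $\cO$.

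The covector $\omega(X_a,\cdot)=\pm da$ is constant. Differentiating it along $X_a$ shows that $(\partial_X\omega)(X,\cdot)$ is proportional to $\omega(X,\cdot)$ for every vector $X$. A quadratic map which is everywhere parallel to the identity is a linear form times the identity. Hence $(\partial_X\omega)(X,\cdot)=3\gamma(X)\,\omega(X,\cdot)$ for a one-form $\gamma$. Polarizing and using $d\omega=0$ gives
\[
\partial_i\omega_{jk}=2\gamma_i\omega_{jk}+\gamma_j\omega_{ik}+\gamma_k\omega_{ji}.
\]
Thus $\omega$ is parallel for the connection $\tilde\nabla_XY=\partial_XY+\gamma(X)Y+\gamma(Y)X$. Applying this to $\omega^r$ gives $\gamma=-d\log e$ near the origin, where
\[
e^{2r+1}=\operatorname{Pf}L/\operatorname{Pf}L(0),\qquad e(0)=1,
\]
and the Pfaffian is taken on $\cO$. The curvature of the connection is
\[
R(X,Y)Z=S(Y,Z)X-S(X,Z)Y,\qquad S=\gamma\otimes\gamma-\partial\gamma=e^{-1}\nabla^2e.
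\]
Since $\omega$ is parallel, $\omega(R(X,Y)Z,W)$ is symmetric in $Z$ and $W$. Given $X\neq0$, choose $Y$ independent of $X$ with $\omega(X,Y)=0$, which is possible because $2r\geq4$. Taking $W=X$ gives $R(X,Y)X=0$, and hence $S(X,X)=0$. So $S=0$, and $e$ is affine. The differentials of $y=\xi/e$ are then parallel, so $L$ is a constant matrix $J$ in the coordinates $y$.

If $L$ has affine entries, its Pfaffian has degree at most $r$. Then $e=1$ and $L$ is constant on $\cO$. The converse is clear, which proves (c).

For (b), notice that $\tilde e=1/e$ is affine in $y$. The restrictions of elements of $\cP_2$ are exactly the functions $H=h(y)/\tilde e(y)^2$ with $\deg h\leq2$. Put $h_E=h-E\tilde e^2$. On the level set $H=E$, the field $f$ is parallel to the affine field $v_E=J\nabla h_E$, which conserves
\[
F_E=v_E^\intercal(\nabla^2h_E)v_E.
\]
Substituting $E=H$ gives a rational first integral $F$ of $f$. To see that it is generically independent of $H$, put $J$ in canonical form and take $h=\frac12\sum_{j=1}^rj(y_j^2+y_{j+r}^2)-1$. On the level set $H=0$, the function $F=\sum_jj^3(y_j^2+y_{j+r}^2)$ is not constant. Hence $X_F\wedge f\neq0$ for generic $H$. Finally, $X_F$ and $f$ commute and preserve both $L$ and $H$. Therefore $L+c\,X_F\wedge f$ satisfies \eqref{eq:linear} and the Jacobi identity for every constant $c$.
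\end{proof}

\subsection{Appendix B: Quoted Results}
The following standard facts are used in Section~\ref{sec:analysis}.

\begin{enumerate}
\item[(B1)] \emph{Division lemma} \cite{Saito}. Let $v$ be a polynomial vector field on $\C^N$ whose zero set has codimension at least three. Every polynomial bivector field $M$ with $v\wedge M=0$ equals $v\wedge Z$ for a polynomial vector field $Z$.

\item[(B2)] \emph{Generic hyperplane sections.} Let $X$ be a smooth connected complex affine variety of dimension $m\geq3$. Let $\varphi$ be a morphism with finite fibers from $X$ to a projective space, and let $\Pi$ be a generic hyperplane. Then $\varphi$ is transverse to $\Pi$, by Bertini's theorem. The map $\pi_i(\varphi^{-1}\Pi)\to\pi_i(X)$ is bijective for $i<m-1$ and surjective for $i=m-1$ \cite[Part II, \S1.2]{GM}. In particular, $\varphi^{-1}\Pi$ is connected and its second homology maps onto that of $X$. Moreover, $\varphi(X)\cap\Pi$ spans the intersection of $\Pi$ with the linear span of $\varphi(X)$ \cite[Proposition 18.10]{Harris}.

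\item[(B3)] \emph{Invariants of a complex semisimple Lie algebra} \cite{Kostant}. In rank $k$, the polynomial Casimirs are generated by $k$ homogeneous polynomials whose differentials are independent at every regular point. Every quadratic form is the sum of a Casimir and a harmonic polynomial, and restriction to a regular orbit is injective on harmonic polynomials. Hence a quadratic form which is constant on a regular orbit is a Casimir. It is also classical that the nonregular points form a subvariety of codimension three.

\item[(B4)] \emph{Periods of orbits} (see, e.g., \cite{Kirillov}). Let $G$ be the adjoint group and $T$ the maximal torus with Lie algebra $\fh$. The map $(gT,\lambda)\mapsto g\lambda$ is a covering of the regular semisimple set by $G/T\times\fh_{\mathrm{reg}}$, and the $C_i$ are local coordinates on $\fh_{\mathrm{reg}}$. The class $[\omega_\lambda]$ of the symplectic form on the orbit of $\lambda$ extends to a linear isomorphism $\fh\to H^2(G/T,\C)$.
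\end{enumerate}

\end{document}
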